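\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\T}{{\cal T}}
\newcommand{\go}{\mathit{go}}
\newcommand{\der}{\mathit{der}}
\newcommand{\node}{\mathit{node}}
\newcommand{\rd}{\mathit{read}}
\newcommand{\val}{\mathit{val}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\ite}{\mathit{if}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\word}{\mathrm{word}}

\begin{document}
\title{Can new symbols and a well-chosen order always make Ordered
resolution with subsumption stop?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a consistent set of 23 clauses, without equality, such that no
consistent finite set of clauses that entails it is saturated by Ordered
resolution with selection up to tautologies and subsumption. This holds
for every stable order and every selection function, and new symbols are
allowed. Polarized resolution modulo is complete for these clauses and
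terminates on ground goals. The two methods are thus separated with no
provability assumption, by a lower bound in communication complexity.
We also show that the separation fails if entailment is replaced by provable
completeness of the translation, or if arbitrary redundancy tests on ground
instances are allowed.
\end{abstract}

\section{Introduction}

A resolution prover has two ways to stop. It may derive the empty
clause, or it may reach a set from which nothing new can be derived, which
shows that its input is consistent. Whether the second event happens depends
on the parameters of the prover. Take, for instance, the clause $P(c)$ and the
clause $\neg P(x), P(f(x))$. If the negative literal is selected,
{\em Ordered resolution with selection} \cite{BG} generates all the clauses
$P(f^k(c))$. If nothing is selected and $P(x) \prec P(f(x))$, it stops at
once.

When no order helps, we may change the input. We may add lemmas,
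define new predicates, or even add axioms that describe one particular
model: it is enough to saturate some set that {\em entails} the input.
Do these means always suffice?

Burel and Dowek \cite{BD} gave a partial answer when they compared this method
with {\em Polarized resolution modulo} \cite{polar}. The latter stops at
once on a presentation ${\cal H}$ of Simple type theory. By G\"odel's second
incompleteness theorem, the former loops on ${\cal H}$, and on its image by
any translation provably complete in ${\cal H}$, provided the properties
required of the order are provable in ${\cal H}$ too. This argument
does not reach the orders whose properties are true but unprovable, nor the
theories that are too weak to prove a completeness theorem.

We give a negative answer that covers all stable orders, for provers whose
redundancy tests use only the atoms of the premises, as tautology deletion
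and subsumption do. We construct a consistent set $\T$ of 23 clauses that is
entailed by no consistent finite set saturated in this sense
(Theorem~\ref{main}), although Polarized resolution modulo is complete for $\T$ and
decides its ground goals (Theorem~\ref{prm}). The impossibility of saturating
is inherited by every theory in which the symbols of $\T$ can be suitably
defined, in particular by Simple type theory with conversion given by
axioms (Corollary~\ref{stt}).

Thus both provability assumptions of \cite{BD} can be removed, at the price
of two restrictions: the translated theory must entail the original one,
and redundancy tests must be of the above kind. In Section~\ref{limits} we
show that neither restriction can be dropped.

The idea is that a finite saturated set does more than prove that a model
exists. It allows two players, each of whom holds some instances of the
clauses, to find a common valuation with a number of exchanged bits
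polynomial in the number of terms they share. For $\T$, this would
contradict a lower bound of Raz and McKenzie \cite{RM}.

Extracting protocols from {\em refutations} is a classical technique
\cite{IPU,Krajicek}. Here they are extracted from a proof of
{\em consistency}, through the model construction of Bachmair and Ganzinger
\cite{BG}. The other obstacles to saturation that we know of depend on the
order or on the shape of the clauses. Basin and Ganzinger \cite{Basin} bound
the complexity of ground entailment from a saturated set in terms of the
order. Teucke, Voigt and Weidenbach \cite{TVW} prove the finite model
property for several restricted ways of representing models. On the positive
side, Burel has shown that every finite consistent theory has a presentation
by rewrite rules that admits the cut rule \cite{Burel11}, and that saturation
is one way to obtain such presentations \cite{Burel14}. Lynch and Miner
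\cite{LM} use saturation up to tautologies and subsumption to obtain complete
instantiation procedures.

\section{Ordered resolution with selection}\label{ors}

Clauses are finite multisets of literals, written with commas. Unification is
syntactic and equality has no special status. An {\em order} is a strict
partial order $\prec$ on atoms, ground or not, that is stable: $A \prec B$
implies $A\theta \prec B\theta$. We do not assume it total on ground atoms,
well-founded or decidable. A {\em selection function} selects, in an arbitrary
way, some negative literals in each clause. A renamed copy of a clause keeps
its selected literals.

We use the rule of \cite{BG}. From {\em side premises}
$C_i, B_{i1}, \ldots, B_{ik_i}$ ($1 \leq i \leq \ell$, $k_i \geq 1$) and a
{\em main premise} $D, \neg A_1, \ldots, \neg A_\ell$, renamed apart, it
derives
$$(C_1, \ldots, C_\ell, D)\sigma$$
where $\sigma$ is the most general unifier of the equations $A_i = B_{ij}$,
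and
\begin{itemize}
\item no literal is selected in a side premise, and no atom $B$ of
$C_i\sigma$ satisfies $A_i\sigma \preceq B$,
\item either $\neg A_1, \ldots, \neg A_\ell$ are the selected literals of the
main premise, or it has no selected literal, $\ell = 1$, and no atom $B$ of
$D\sigma$ satisfies $A_1\sigma \prec B$.
\end{itemize}
An order on atoms is extended to literals by comparing their atoms and putting
$A$ below $\neg A$. It is then extended to clauses as multisets.

\begin{definition}\label{saturated}
A set of clauses $N$ is {\em saturated} if, for each inference from $N$ with
main premise $M$, unifier $\sigma$ and conclusion $E$, the clause $E$ is a
propositional consequence of instances of clauses of $N$, each of which
\begin{itemize}
\item contains only atoms of the premises, instantiated by $\sigma$, and
\item is a submultiset of $E$ or is smaller than $M\sigma$.
\end{itemize}
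\end{definition}

This condition holds when $E$ is a tautology, and when $E$ is subsumed by a
clause of $N$. So if a prover that deletes tautologies and subsumed clauses
stops without the empty clause, the clauses it has kept form a saturated set
that entails its input. This remains true if it also adds other clauses,
hence if it uses condensation or subsumption resolution.

The model construction of \cite{BG} applies to such a set in two ways that will
be essential. It can be confined to an arbitrary finite set of atoms, and it
needs only finitely many facts about the order.

Let $N$ be finite. If we disregard the conditions on the order, there are
finitely many inferences from $N$, up to renaming. Let $R$ be the finite set
of the pairs $(A,B)$ such that $A \prec B$ and both atoms occur in the
premises of one of these inferences, instantiated by its unifier.

Let $X$ be a finite set of atoms. They may contain variables, but we treat
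them as propositional symbols. A clause is {\em over} $X$ if its atoms are
in $X$. For $A, B \in X$, we say that $B$ {\em needs} $A$ if $(A,B)$ is an
instance of a pair of $R$. By stability this implies $A \prec B$, so this
relation has no cycle. An enumeration of $X$ is {\em admissible} if each atom
comes after those it needs. Along such an enumeration, we give truth values by
the following rule.
\begin{quote}
$(*)$ The atom $A$ is true if and only if some clause of $N$ with no selected
literal has an instance $C, A, \ldots, A$, with at least one $A$, such that
the literals of $C$ are over the earlier atoms and are false.
\end{quote}

\begin{lemma}\label{model}
If $N$ is finite, saturated, and does not contain the empty clause, then for
every admissible enumeration of $X$ the valuation $(*)$ satisfies all the
instances over $X$ of clauses of $N$.
\end{lemma}
\begin{proof}
Compare the clauses over $X$ according to the enumeration. Suppose that
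$M\theta$ is a least false instance over $X$, with $M \in N$.
If $M$ has selected literals, call them $\neg A_1, \ldots, \neg A_\ell$.
Otherwise, the greatest literal of $M\theta$ is negative, for if it were
positive $(*)$ would make it true. We then call it $\neg A_1\theta$ and let
$\ell = 1$.

Each $A_i\theta$ is true, so $(*)$ provides a side premise for it. We rename
the premises apart and extend $\theta$ to them. It factors as $\sigma\tau$,
where $\sigma$ is the most general unifier. If $A$ and $B$ are atoms of the
premises instantiated by $\sigma$, then $A\tau$ and $B\tau$ are in $X$. If
moreover $A \prec B$, then $B\tau$ needs $A\tau$, so
\begin{center}
$A \prec B$ implies that $A\tau$ comes before $B\tau$.
\end{center}
The atoms of $C_i\theta$ come strictly before $A_i\theta$ and, when nothing is
selected, no atom of $M\theta$ comes after $A_1\theta$. Hence the conditions
on the order hold and we have an inference. Let $E$ be its conclusion. The
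clause $E\tau$ is false, and it is smaller than $M\theta$, since each
$\neg A_i\theta$ has been replaced by smaller literals.

So one of the instances $E'$ given by Definition~\ref{saturated} is such that
$E'\tau$ is false. The clause $E'\tau$ is over $X$. It is smaller than
$M\theta$, either because it is a submultiset of $E\tau$, or because $E'$ is
smaller than $M\sigma$ and $\tau$ preserves the comparisons between the atoms
involved. This contradicts the choice of $M\theta$. \qed
\end{proof}

The lemma also holds for the usual variants of the rule. If selected literals
are resolved one at a time, we use only one of them in the proof. If factoring
is a separate rule, we allow exactly one $A$ in $(*)$, and we apply factoring
when nothing is selected and the greatest literal of $M\theta$ is positive and
repeated. The results of Section~\ref{comparing} therefore hold for these
variants too.

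\section{A theory for Polarized resolution modulo}

Our theory says, in essence, that a derivation of a false proposition from a
true one contains a wrong step, and it names such a step.

It has one predicate symbol $P$, and we write $[c]$ for $P(x,y,c)$. The term
$x$ stands for a derivation and $y$ for a valuation. Propositions are named by
words of bits, written with unary symbols $g_0$ and $g_1$. For instance,
$g_{01}(u)$ abbreviates $g_0(g_1(u))$. Valuations are decision trees, built
with a binary symbol $\ite$ and with leaves $g_0(u)$ and $g_1(u)$. We put
$$\hat y = \ite(\ite(g_0(e), g_1(e)), y)$$
so that, in $\hat y$, the name $00$ is false and the name $01$ is true.

The wrong step is written in three registers. The cells of register $j$
are $r_j$, $s(r_j)$, $s(s(r_j))$, and so on. We write $[z:1]$ for $[\bit(z)]$
and $[z:0]$ for $\neg[\bit(z)]$. The atom $[\der(u,z)]$ says that the registers
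hold a step of the derivation $z$ of $u$. The atom $[\rd(z,u)]$ says that the
word $u$ is written from the cell $z$ on, and $[\val_\gamma(z,u)]$ says that
the tree $u$ gives the value $\gamma$ to what is written there. The unary
symbol $p$ is padding, and $\go$, $e$, $r_0$, $r_1$, $r_2$ are constants.

\begin{definition}
The theory $\T$ consists of the following 23 clauses, where $j \in \{0,1,2\}$
and $\gamma, \delta \in \{0,1\}$.
\begin{gather}
\underline{[z]},\ [\go] \qquad\qquad \underline{\neg[z]},\ [\go] \label{c1}\\
\underline{\neg[\go]},\ [\der(g_{00}(e),x)] \label{c2}\\
\begin{gathered}
\underline{\neg[\der(u_0,\node(u_1,z_1,u_2,z_2))]},\qquad\qquad\qquad\\
\qquad\qquad\qquad[\der(u_1,z_1)],\ [\der(u_2,z_2)],\ [\rd(r_j,u_j)]
\end{gathered} \label{c3}\\
\underline{\neg[\der(g_{01}(u),z)]} \label{c4}\\
\underline{\neg[\der(u,p(z))]},\ [\der(u,z)] \label{c5}\\
\underline{\neg[\rd(z,g_\delta(u))]},\ [z:\delta] \label{c6}\\
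\underline{\neg[\rd(z,g_\delta(u))]},\ [\rd(s(z),u)] \label{c7}\\
\underline{\neg[\go]},\ [\val_{\min(j,1)}(r_j,\hat y)] \label{c8}\\
\underline{\neg[\val_\gamma(z,\ite(u_0,u_1))]},\ [z:1-\delta],\
  [\val_\gamma(s(z),u_\delta)] \label{c9}\\
\underline{\neg[\val_\gamma(z,g_{1-\gamma}(u))]} \label{c10}\\
\underline{\neg[\val_\gamma(z,p(u))]},\ [\val_\gamma(z,u)] \label{c11}
\end{gather}
\end{definition}

\begin{lemma}\label{consistent}
Over any signature that contains its symbols, $\T$ has a Herbrand model.
\end{lemma}
\begin{proof}
We treat separately each pair of ground values of $x$ and $y$. For a ground
term $u$ and an infinite sequence of bits $\omega$, let
$$\word(g_\delta(u)) = \delta\,\word(u) \qquad
\ev(\ite(u_0,u_1),\delta\omega) = \ev(u_\delta,\omega)$$
$$\ev(p(u),\omega) = \ev(u,\omega) \qquad \ev(g_1(u),\omega) = 1$$
and let $\word(u) = 000\ldots$ and $\ev(u,\omega) = 0$ in all other cases.
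Call $u$ {\em bad} if $\ev(\hat y,\word(u)) = 0$. The term $g_{00}(e)$ is bad,
and no term $g_{01}(u)$ is.

We build a finite sequence of pairs, whose first components are bad, starting
from $(g_{00}(e),x)$. After $(u,p(z))$ comes $(u,z)$. After
$(u,\node(u_1,z_1,u_2,z_2))$ comes $(u_j,z_j)$, for the least $j$ such that
$u_j$ is bad, if there is one. In all other cases the sequence ends.
Let $(u_0,z_0)$ be the last pair. If $z_0 = \node(u_1,z_1,u_2,z_2)$, this
defines $u_1$ and $u_2$. Otherwise let $u_1 = u_2 = g_{01}(e)$. In both cases
$u_0$ is bad, while $u_1$ and $u_2$ are not.

Give to the atoms $[\bit(s^k(r_j))]$, $k \geq 0$, the successive values of
$\word(u_j)$, and make the other atoms $[\bit(z)]$ false. Let $\omega(z)$ be
the sequence of the values of $[\bit(z)], [\bit(s(z))], \ldots$ Make true
the atom $[\go]$, the atoms $[\der(u,z)]$ such that $(u,z)$ is in our sequence,
the atoms $[\rd(z,u)]$ such that $\omega(z) = \word(u)$, and the atoms
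$[\val_\gamma(z,u)]$ such that $\ev(u,\omega(z)) = \gamma$. The remaining atoms
are false.

The clauses (\ref{c1}) hold because $[\go]$ is true. The clauses
(\ref{c2})--(\ref{c5}) hold by construction of the sequence, the last literal
of (\ref{c3}) being true for the last pair. The clauses (\ref{c8}) hold
because $u_0$ is bad and $u_1$, $u_2$ are not. The others follow from the
definitions of $\word$ and $\ev$. \qed
\end{proof}

Now take the clauses of $\T$ as {\em one-way clauses}. In Polarized resolution
modulo \cite{polar,BD}, they are never resolved with each other, and they are
resolved with another clause only on their underlined literal. The other
clauses, given or derived, are resolved and factored freely. For this method
we take clauses to be sets.

\begin{theorem}\label{prm}
Polarized resolution modulo with the one-way clauses $\T$ refutes a set of
clauses $U$ if and only if $\T \cup U$ is inconsistent. It terminates whenever
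$U$ is finite and ground.
\end{theorem}
\begin{proof}
Soundness is clear. Suppose that $U$ is not refuted. Let $U^*$ be the closure
of the set of ground instances of $U$ under the method, applied with the ground
instances of $\T$. By the usual lifting argument, $U^*$ does not contain the
empty clause. Being closed under resolution, it has a Herbrand model. As clauses
are finite, Zorn's lemma gives a minimal set $V$ of literals true in this model
that meets every clause of $U^*$.

Let $L \in V$, and let $\underline{L'}, D$ be a ground instance of a one-way
clause, where $L'$ is the complement of $L$. Then {\em $D$ meets $V$}. Indeed,
by minimality $U^*$ has a clause $C, L$ with $C$ disjoint from $V$, and the
resolvent $C, D$ is in $U^*$.

Call a pair of ground terms $(t,t')$ {\em touched} if an atom $P(t,t',c)$
occurs in $V$, with either sign. For the pairs that are not touched, interpret
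the atoms $P(t,t',c)$ as in Lemma~\ref{consistent}. Make any other ground atom
true if and only if it is in $V$. All the literals of $V$ are true, so $U$ is
satisfied. For a touched pair, the above property, applied to (\ref{c1}), shows
that $[\go] \in V$, so the clauses (\ref{c1}) hold. Any other instance of $\T$
for this pair has the form $\underline{\neg A}, D$. If $A$ is true, then
$A \in V$ and $D$ meets $V$. Thus $\T \cup U$ has a model.

For termination, notice that each underlined literal contains all the
variables of its clause. So ground clauses only produce ground clauses, and
each atom directly produces finitely many atoms. The clauses (\ref{c1})
only produce $[\go]$. Give to $[c]$ the rank 3, 2, 1, 1 or 0 according as $c$
begins with $\go$, $\der$, $\rd$, $\val_\gamma$ or another symbol. The other
clauses decrease the rank, or keep it and decrease the size of the last
argument of $c$. No clause changes $x$ or $y$. By K\"onig's lemma, finitely
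many atoms appear, hence finitely many clauses. \qed
\end{proof}

\section{Comparing the two methods for an arbitrary order}\label{comparing}

We first show that any finite saturated set yields a communication protocol.
We then say which translations are allowed, and apply the protocol to the
translations of $\T$.

\subsection{Separation by communication}\label{protocol}

Let $N$ be a finite saturated set, without the empty clause, over a finite
signature $\Sigma$. Call {\em patterns} the atoms that occur in $N$ or in $R$.
The {\em depth} of an occurrence is its distance from the root. Let $d \geq 1$
bound the depths of all occurrences in patterns.

Let $a$, $b$, $x$, $y$ be four variables. Two players, Alice and Bob, both know
a nonempty finite set $\Pi$ of terms with variables among $x, y$. They also
have private inputs, over $\Sigma$, subject to the following conditions.
\begin{itemize}
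\item[(a)] Alice has a term $\alpha$ whose set of variables is $\{a\}$, and a
finite set $Y$ of atoms with variables among $a, y$, in which $y$ occurs only
at depths greater than $d$.
\item[(b)] Bob has a term $\beta$ whose set of variables is $\{b\}$, and a
finite set $Z$ of atoms with variables among $x, b$, in which $x$ occurs only
at depths greater than $d$.
\item[(c)] If $v$ is a term with variables among $x, y$, and $v[\alpha/x]$
occurs in an atom of $Y$, then $v \in \Pi$.
\end{itemize}
Let $\rho$ be the substitution $[\alpha/x,\beta/y]$ and let
$X = Y\rho \cup Z\rho$. Thus $x$ and $y$ stand for the term that a player does
not know.

\begin{lemma}\label{communication}
There is a deterministic protocol that determines a valuation of $X$
satisfying all the instances over $X$ of clauses of $N$, and at the end of
which Alice knows the value of $A\rho$ for each $A \in Y$. The number of bits
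exchanged is bounded by a polynomial in $|\Pi|$ that depends only on $N$, $R$
and $\Sigma$.
\end{lemma}
\begin{proof}
{\em Matching.} The substitution $\rho$ is injective on the terms with
variables among $a, y$. By induction, it is enough to see that $t\rho = \beta$
implies $t = y$. If $y$ occurs in $t \neq y$, then $t\rho$ is larger than
$\beta$, and if $y$ does not occur in $t$, then $b$ does not occur in $t\rho$.
In the same way, $\rho$ is injective on the terms with variables among $x, b$,
and $[\alpha/x]$ is injective on those with variables among $x, y$.

Since $y$ lies deeper than any position of a pattern, it follows that several
patterns simultaneously match atoms $A_1\rho, \ldots, A_k\rho$ of $Y\rho$ if
and only if they simultaneously match $A_1, \ldots, A_k$. The first matcher is
the second one followed by $\rho$. It sends a variable to $v\rho$, where
$v \in \Pi$, if and only if the second sends it to $v[\alpha/x]$. So Alice can
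solve these matching problems without knowing $\beta$. Likewise, Bob can solve
his without knowing $\alpha$.

{\em Shared terms.} Suppose that $t\rho = u\rho$, where $t$ has its variables
among $a, y$ and $u$ among $x, b$. We show by induction that $t = v[\alpha/x]$
for some $v$ with variables among $x, y$. If $t = y$, take $v = y$. If $u = x$,
then $t\rho = \alpha$ does not contain $b$, so $t = \alpha$, and we take
$v = x$. Otherwise neither term is a variable, since $t = a$ forces $u = x$
and $u = b$ forces $t = y$. They then have the same head symbol, and we apply
the induction hypothesis to their arguments.

With (c), this shows that {\em if a substitution sends one pattern into
$Y\rho$ and another into $Z\rho$, it sends their common variables into
$\Pi\rho$.} It also shows that the arguments of an atom of
$Y\rho \cap Z\rho$ are in $\Pi\rho$. There are polynomially many atoms with such
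arguments, and Alice begins by telling which of them are in $Y\rho$. From then
on, Alice {\em owns} $Y\rho$ and Bob owns $Z\rho \setminus Y\rho$.

{\em Messages.} The players will {\em treat} their atoms, that is give them
values, one at a time. The {\em report} of a player is the list of his or her
answers to the following questions.
\begin{itemize}
\item For each pair $(A,B) \in R$, and each map $\tau$ from the variables
common to $A$ and $B$ to $\Pi\rho$: have you treated all the atoms you own that
are of the form $A\theta$, with $\theta$ extending $\tau$?
\item For each splitting $C', C''$ of a clause of $N$, and each map $\tau$ from
the variables common to $C'$ and $C''$ to $\Pi\rho$: is there a $\theta$
extending $\tau$ such that $C'\theta$ is over your treated atoms and is false?
\end{itemize}
Elements of $\Pi\rho$ are named here by elements of $\Pi$. The number $q$ of
questions is polynomial in $|\Pi|$. As atoms are treated, an answer can only
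change from no to yes.

Call an untreated atom {\em ready} if all the atoms it needs are treated.
By the property of common variables, a player who has the current report of
the other can tell, using the first kind of answers, which of his or her atoms
are ready. This player can also evaluate $(*)$ for such an atom, the earlier
atoms being those treated so far by either player. Indeed, an instance as in
$(*)$ splits into the part $C'\theta$ whose atoms are owned by the other player
and the rest $C''\theta$. The common variables have their values in $\Pi\rho$,
and the second kind of answers tells exactly for which of these values the
first part exists.

{\em The protocol.} Bob sends his initial report. Then, in each round, Alice
treats ready atoms of hers by $(*)$ until there is none left and sends her
report, and Bob does the same. They stop when the report of Bob is identical
to his previous one. This happens within $q+1$ rounds, so the reports take
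$O(q^2)$ bits.

At that time Bob has no ready atom. Neither has Alice, since she had none at
the end of her turn and the report of Bob has not changed. As the relation
``needs'' has no cycle, all the atoms have been treated. They have been treated
in an admissible enumeration, so Lemma~\ref{model} applies. \qed
\end{proof}

The players never consult the order $\prec$, which may depend on $\alpha$ and
$\beta$ in any way. They only use the finite set $R$. This is why no
assumption on the order is needed beyond stability.

\subsection{Translations}

An {\em interpretation} $I$ associates to each $k$-ary function symbol $f$ of
$\T$ a term $f^I$ that is not a variable and whose variables are exactly
$z_1, \ldots, z_k$. It associates to $P$ a quantifier-free proposition $P^I$
with variables among $z_1, z_2, z_3$. It extends homomorphically to terms,
clauses and substitutions, variables being left unchanged, and
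$(C\theta)^I = C^I\theta^I$.

\begin{definition}
A set of clauses $N$ {\em covers} $\T$ if, for some interpretation $I$, it
entails the universal closure of $C^I$ for each $C \in \T$. It is
{\em locally finite} if, up to renaming, it has finitely many clauses over
each finite signature.
\end{definition}

Every set that entails $\T$ covers it, whether or not it is a conservative
extension. This includes any set $N$ that can replace $\T$ with the goals
left unchanged, in the sense that $N \cup U$ is inconsistent whenever
$\T \cup U$ is. To see it, take for $U$ the negation of a clause of $\T$,
with new constants for its variables.

\subsection{Application to the theory $\T$}

Let $G \subseteq \{1,\ldots,n\}^3$. The numbers {\em generated} by $G$ form the
least set that contains $1$, and contains $k$ whenever it contains $i$ and $j$
and $(i,j,k) \in G$. In the {\em generation game}, Alice receives a set $G$
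that generates $n$, and Bob receives a set $F \subseteq \{1,\ldots,n\}$ with
$1 \in F$ and $n \notin F$. They must find a triple $(i,j,k) \in G$ such that
$i, j \in F$ and $k \notin F$.

\begin{theorem}[Raz and McKenzie \cite{RM}]\label{gen}
There is an $\eta > 0$ such that, for all large $n$, every deterministic
protocol for the generation game exchanges at least $n^\eta$ bits on some
input.
\end{theorem}

This is the lower bound of \cite{RM} on the monotone circuit depth of the
function GEN, which tells whether $G$ generates $n$. By \cite{KW}, this depth is
the number of bits needed to find an element of $G \setminus G'$ when Alice has
a set $G$ that generates $n$ and Bob a set $G'$ that does not. A protocol for
the generation game does this: Bob takes for $F$ the set generated by $G'$.

\begin{theorem}\label{main}
Let $N$ be a finite, or locally finite, set of clauses that covers $\T$ and
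does not contain the empty clause. Then $N$ is not saturated in the sense of
Definition~\ref{saturated}, for any stable order and any selection function.
\end{theorem}
\begin{proof}
Suppose that it is. We solve the generation game with $(\log n)^{O(1)}$ bits,
which contradicts Theorem~\ref{gen}.

{\em Fixed data.} By Herbrand's theorem, for each $C \in \T$ there are finitely
many instances of clauses of $N$, with variables among those of $C$, that
propositionally entail $C^I$. Let $K_C$ be the set of their atoms and of those
of $C^I$. Let $h$ bound the depths in all these atoms. Let $\Sigma$ be a
finite signature that contains their symbols and those of the terms $f^I$.
The clauses of $N$ over $\Sigma$ form a saturated set, because
Definition~\ref{saturated} uses only atoms of the premises. We replace $N$ by
this finite set, and define $d$ as in Section~\ref{protocol}. None of these data
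depends on $n$.

{\em Inputs as terms.} Let $n \geq 3$ and $m = \lceil \log_2 n \rceil$. Give to
each number $k$ a word $\bar k$: we let $\bar n = 00$ and $\bar 1 = 01$, and the
other numbers receive distinct words formed of $1$ followed by $m$ bits. Let
$u_n = g_{00}(e)$, and $u_k = g_{\bar k}(a)$ for $k \neq n$.

Alice generates numbers one by one until she reaches $n$. She lets $t_1 = a$
and, when a new number $k$ is generated by the triple $(i,j,k)$,
$$t_k = \node(u_i,t_i,u_j,t_j).$$
Her term is $t_G = t_n$. Each of its subterms contains $a$.

The term $t_F$ of Bob is the complete binary tree of height $m$ built with
$\ite$. Its leaf at address $w$ is $g_1(b)$ if $1w = \bar k$ for some $k \in F$,
and $g_0(b)$ otherwise. We let $\alpha = t_G^I$ and $\beta = t_F^I$.

{\em The sets of atoms.} Let $W$ be the set of the closed terms occurring in
$\T$ and of the terms $s^k(r_j)$, $k \leq m+1$. It is closed under subterms and
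has $O(m)$ elements.

The {\em instances of Alice} are the clauses $C\theta$, with $C \in \T$, where
$\theta$ sends $x$ to $p^d(t_G)$, $y$ to $p^d(y)$, and each other variable to an
element of $W$ or a subterm of $p^d(t_G)$. Let $Y$ be the union of the
corresponding sets $K_C\theta^I$. For the {\em instances of Bob}, $\theta$ sends
$x$ to $p^d(x)$, $y$ to $p^d(t_F)$, and each other variable to an element of $W$
or a subterm of $p^d(t_F)$. They define $Z$ in the same way. Conditions (a) and
(b) hold, because $I$ erases no variable and $p^I$ is not a variable.

{\em Few terms are shared.} Let ${\cal B}$ consist of the subterms of
$(p^d(x))^I$, of $(p^d(y))^I$ and of the terms $w^I$, $w \in W$, together with
the closed subterms of the terms $f^I$. It has $O(m)$ elements. Let $\Pi$ be the
set of the terms over $\Sigma$, with variables among $x, y$, all of whose
subterms at depth $h$ are in ${\cal B}$. It does not depend on $G$ or $F$. Since
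$h$ and $\Sigma$ are fixed, it has $m^{O(1)}$ elements.

We check (c). Suppose that $v[\alpha/x]$ occurs in an atom of $K_C\theta^I$,
for an instance $C\theta$ of Alice, and let $v'$ be a subterm of $v$ at depth
$h$. The term $v'[\alpha/x]$ occurs in this atom at a depth greater than $h$, so
it is a subterm of a value of $\theta^I$. Hence it is either $u[\alpha/x]$ for
some $u \in {\cal B}$, or a subterm of $\alpha$. In the first case $v' = u$, by
injectivity. In the second case, either $v' = x$ or $v'$ is a closed subterm
of $\alpha$. Since the image by $I$ of every subterm of $t_G$ contains $a$, a
closed subterm of $\alpha$ is a closed subterm of some $f^I$. In all cases
$v' \in {\cal B}$.

{\em Reading the answer.} The players run the protocol of
Lemma~\ref{communication}, at a cost of $m^{O(1)}$ bits. By the choice of the
sets $K_C$, the resulting valuation satisfies $(C\theta)^I\rho$ for every
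instance $C\theta$ of either player. From now on, $[c]$ denotes the proposition
$P(p^d(t_G),p^d(t_F),c)^I$. It is the same for both players.

Consider the instances of Alice. By (\ref{c1}) with $z = \go$, the proposition
$[\go]$ is true. By (\ref{c2}) and (\ref{c5}), so is $[\der(u_n,t_n)]$. She
descends in $t_G$ as follows. If $[\der(u_k,t_k)]$ is true, then $k \neq 1$
by (\ref{c4}), so $k$ was generated by a triple $(i,j,k)$. If $[\der(u_i,t_i)]$
or $[\der(u_j,t_j)]$ is true, she moves to it. She ends at a triple
$(i,j,k) \in G$ for which both are false. By (\ref{c3}), the propositions
$[\rd(r_0,u_k)]$, $[\rd(r_1,u_i)]$ and $[\rd(r_2,u_j)]$ are then true. By
(\ref{c6}) and (\ref{c7}), the three registers begin with the words $\bar k$,
$\bar\imath$ and $\bar\jmath$.

Consider now the instances of Bob. By (\ref{c8}), $[\val_0(r_0,\hat y)]$ is
true, where $y$ is replaced by $p^d(t_F)$. Using (\ref{c9}) and (\ref{c11}), we
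follow the word $\bar k$ in this tree. We reach a true proposition
$[\val_0(z,g_\delta(u))]$, where $\delta = 1$ if and only if $k \in F$. By
(\ref{c10}), $\delta = 0$, so $k \notin F$. The same argument, with $\val_1$ and
the other two registers, gives $i, j \in F$.

Alice sends this triple, which takes $3m$ more bits. \qed
\end{proof}

Given $\T$ and no other clause, Polarized resolution modulo has no inference to
perform. Given any consistent finite set that covers $\T$, Ordered resolution
with selection runs forever, with or without the deletion of tautologies and
subsumed clauses. So the first method is not an instance of the second, for any
order and selection function, even after a translation whose output covers $\T$.

\subsection{Application to Simple type theory}

Let ${\cal H}^=$ consist of the clauses of Simple type theory
\cite[Example 3]{BD}, of the equations of the combinators \cite{DHK} and of the
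predecessor, $\mathit{Pred}~(S~x) = x$, and of the axioms of equality. These
additions take the place of equational unification. The set ${\cal H}^=$ is
locally finite. It is many-sorted, but the proof of Theorem~\ref{main} is
unchanged for a many-sorted language in which each sort has a closed term, when
$I$ sends all terms to one sort. We consider only such languages.

\begin{corollary}\label{stt}
No consistent locally finite set of clauses that entails ${\cal H}^=$ is
saturated in the sense of Definition~\ref{saturated}, for any stable order and
any selection function. The same holds for some finite subset of ${\cal H}^=$ in
place of ${\cal H}^=$.
\end{corollary}
\begin{proof}
By Theorem~\ref{main} and compactness, it is enough to show that ${\cal H}^=$
covers $\T$. Code the ground terms of $\T$ by natural numbers. The model of
Lemma~\ref{consistent} is primitive recursive, and the proof that it satisfies
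$\T$ is a proof in arithmetic. Hence it can be carried out in ${\cal H}^=$.

We use the sort $\iota \rightarrow o$. For $z$ of this sort, let $|z|$ be the
term coded by the least code that belongs to $z$, or $e$ if there is none. By
comprehension, there is for each $f$ a closed term $\dot f$ such that, provably,
$(\dot f~z_1 \ldots z_k)$ is the singleton of the code of
$f(|z_1|,\ldots,|z_k|)$. There is also a closed term $\dot P$ such that,
provably, $\varepsilon(\dot P~z_1~z_2~z_3)$ holds if and only if
$P(|z_1|,|z_2|,|z_3|)$ is true in the model. We take
$f^I = (\dot f~z_1 \ldots z_k)$ and $P^I = \varepsilon(\dot P~z_1~z_2~z_3)$. \qed
\end{proof}

\section{Limits of the separation}\label{limits}

\subsection{Other translations}

The translations of \cite{BD} are only required to preserve inconsistency,
provably. For these, the assumption on the order cannot simply be removed, at
least when tautologies and subsumed clauses are deleted.

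\begin{proposition}
There is a computable translation $\phi$, from decidable sets of axioms to
finite sets of clauses, with the following properties. Peano arithmetic proves
that $\phi(U)$ is inconsistent whenever $U$ is. For each consistent $U$, there
are a computable selection function and a decidable stable order, total and
well-founded on ground atoms, such that every inference from $\phi(U)$ yields a
tautology or a clause subsumed in $\phi(U)$.
\end{proposition}
\begin{proof}
By Post's reduction \cite{Post}, we compute from $U$ pairs of nonempty words
$(v_i,w_i)$ whose correspondence problem has a solution if and only if $U$ is
inconsistent, and this is provable in arithmetic. Take letters and indices $i$
as unary symbols. The set $\phi(U)$ consists of the clauses
$$\neg Q_1,\ Q(i(z),e,e) \qquad\qquad \neg Q(e,x,x),\ Q_0$$
$$\neg Q(i(z),x,y),\ Q(z,v_i(x),w_i(y))$$
which encode this problem in a standard way, and of the clauses
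$$Q_0,\ Q_1 \qquad \neg Q_0,\ \neg Q_1 \qquad
\underline{\neg Q_0},\ Q_1 \qquad \underline{\neg Q(z,x,y)},\ Q_1$$
where the underlined literals are the selected ones. The second group entails
$Q_1$ and $\neg Q_0$. If there is a solution, the first group then yields $Q_0$,
so $\phi(U)$ is inconsistent.

Suppose there is no solution. Write $A \rightarrow B$ if $(A,B)$ is an instance
of a pair $(Q(i(z),x,y), Q(z,v_i(x),w_i(y)))$. Call $A$ {\em low} if
$A \rightarrow^* Q(e,t,t)$ for some $t$, and {\em high} if
$Q(i(t),e,e) \rightarrow^* A$ for some $i$ and $t$. These notions are stable by
substitution. They are decidable, as is $\rightarrow^*$, because a step shrinks
the first argument and enlarges the other two. No atom is both low and high.

Define a decidable well-order $<$ on ground atoms by listing the low atoms,
then $Q_0$, then $Q_1$, then the remaining atoms. Within the first and the last
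group, compare the total size of the last two arguments, then the G\"odel
numbers. Let $\prec$ be the transitive closure of the union of $<$, of
$\rightarrow$, of the pairs $(A,Q_0)$ with $A$ low and of the pairs $(Q_1,B)$
with $B$ high. It is stable. Every ground instance of a generating pair is in
$<$, so $\prec$ is irreflexive and coincides with $<$ on ground atoms.

It is also decidable. A step $\rightarrow$ preserves the set of variables, so a
chain can enter the ground atoms only at $Q_0$, from a low atom, and leave them
only at $Q_1$, to a high atom. Thus, when $A$ and $B$ are not both ground,
$A \prec B$ holds exactly in the following cases: $A \rightarrow^+ B$; $A$ is
low and $B$ is high; $A$ is low and $B$ is ground with $Q_0 \leq B$; $B$ is high
and $A$ is ground with $A \leq Q_1$.

In each clause of the first group, the positive literal has the greater atom.
So a main premise is one of the last three clauses. The clause
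$\neg Q_0, \neg Q_1$ only yields the tautology $Q_0, \neg Q_0$. The other two
only yield the tautology $\neg Q_1, Q_1$ and instances of the last clause. \qed
\end{proof}

In particular, the method stops on $\phi({\cal H})$ for some decidable order. By
the argument of \cite{BD}, ${\cal H}$ cannot prove that this relation is a stable
order, total on ground atoms.

\subsection{Other redundancy tests}

The most general criterion of \cite{BG} declares an inference redundant when all
its ground instances are, in particular when it has no ground instance that meets
the conditions on the order. Theorem~\ref{main} does not extend to this criterion.
The reason is that, for the rule that resolves all selected literals at once, it
can express Slagle's Semantic resolution \cite{Slagle}.

\begin{proposition}
For each consistent finite set of clauses $U$, there are a finite set $N$ that
entails $U$, a selection function and a stable order, total and well-founded on
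ground atoms, such that the rule of Section~\ref{ors} applies to no ground
instances of clauses of $N$. For $U = \T$, the order can be chosen decidable.
\end{proposition}
\begin{proof}
For each predicate symbol $Q$, take a new symbol $Q'$ and the clause
$Q(\vec x), Q'(\vec x)$. Add the clauses of $U$, with each positive literal
$Q(\vec t)$ replaced by $\neg Q'(\vec t)$. The resulting set $N$ entails $U$.
Select all negative literals.

Fix a Herbrand model of $U$. Order the ground atoms by listing the pairs
$Q(\vec t), Q'(\vec t)$ one after the other, with $Q(\vec t)$ the greater of the
two if and only if it is true. Other atoms are incomparable. In a ground
inference, each atom of the main premise must be the greater of its pair. The
corresponding instance of a clause of $U$ would then be false in the model, which
is impossible. For $\T$, the model of Lemma~\ref{consistent} is decidable. \qed
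\end{proof}

Here, to check the redundancy of the inferences is exactly to check that the
chosen interpretation is a model of $U$.

\section{Conclusion}

A finite set saturated up to tautologies and subsumption builds its models with
little communication, whatever the order. The theory $\T$ cannot be satisfied in
this way, so no definitions, lemmas or stronger axioms turn it into such a set.
Polarized resolution modulo escapes this limit, because its completeness for $\T$
uses only the existence of a model.

This separation and that of Burel and Dowek are complementary. Theirs applies to
all methods and translations that are provably complete, and depends on the
logical strength of the theory. Ours is restricted to translations whose output
covers $\T$, and to redundancy tests that use only the atoms of the premises.
Within these bounds it holds for every stable order, and already for a theory
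whose ground consequences are decidable.

\end{document}
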